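\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The Order of the Best Decay Rate of Linear Quadratic Synthesis for a Heated/Cooled Rod with Point Actuation and Weights of Bounded Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a Linear Quadratic Regulator (LQR) with $m$ point actuators can stabilize an insulated rod when its state weight $Q(x)$ satisfies $\sup Q/\inf Q\le\kappa$. The actuator locations and the control weight are unrestricted. We prove that the best decay rate is $m^2(1+\log\kappa)^2$, up to absolute constant factors, for all $m\ge1$ and $\kappa\ge1$. We also show that symmetry has a price. For a rod with equally weighted actuators at its two ends and large $\kappa$, the best mirror symmetric $Q(x)$ gives a rate of order $(\log\kappa)^2/\log\log\kappa$, while an asymmetric one gives order $(\log\kappa)^2$. By duality we obtain the order of the best decay rate of a Linear Quadratic Gaussian (LQG) synthesis with point sensors, when the filter is designed for white noise whose spatial intensity has bounded contrast.
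\end{abstract}

\section{Introduction}
An LQG compensator is specified by weights, but it is often judged by its least stable closed loop eigenvalue. Krener \cite{Kr21}, continuing \cite{Kr20}, studied such a compensator for a rod with point actuators and point sensors. He posed the regulator problem with a weight $Q(x)$ on the temperature at each point, specialized to constant $Q$, and compared the least stable eigenvalues for one, two and three actuators. We determine how much can be gained from all the freedom in that formulation.

By a \emph{design} we mean a choice of actuator locations, a positive definite control weight $R$ and a state weight $Q(x)$. The \emph{contrast} of $Q$ is $\sup Q/\inf Q$. Let $\Lambda_m(\kappa)$ be the supremum of the closed loop decay rates on a rod of length one, over designs with at most $m$ actuators and contrast at most $\kappa$. Our main result is that for all $m\ge1$ and $\kappa\ge1$
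\begin{equation}\label{main}
c\,m^2(1+\log\kappa)^2\ \le\ \Lambda_m(\kappa)\ \le\ m^2(15+4\log\kappa)^2 .
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

The examples in \cite{Kr21} are invariant under $x\mapsto1-x$. Let $\Lambda^{\rm sym}(\kappa)$ be the supremum over designs with one actuator at each end, $R=rI$ for some $r>0$, and $Q(x)=Q(1-x)$ of contrast at most $\kappa$. Our second result is that for large $\kappa$
\begin{equation}\label{sym}
c\,\frac{(\log\kappa)^2}{\log\log\kappa}\ \le\ \Lambda^{\rm sym}(\kappa)\ \le\ C\,\frac{(\log\kappa)^2}{\log\log\kappa}.
\end{equation}
With the same actuators and a scalar $R$, an asymmetric weight achieves $c(\log\kappa)^2$. Thus symmetric weights lose an unbounded factor on a symmetric plant.

It is classical that LQR eigenvalues are the zeros of a determinant built from the weights, and that they can be studied in the limit of cheap control \cite{KS72}. Callier and Winkin \cite{CW92} developed the spectral factorization approach in infinite dimensions. Reis and Selig \cite{RS14} analyzed the zeros and root locus of a boundary controlled heat equation. The closest work on our question that we know is by Est\'evez and Yakubovich \cite{EY12}. They bound LQR decay rates by complex variable methods, mainly for finite dimensional skew-Hermitian systems with $Q=I$.

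The usual way to force a decay rate $\lambda$ is to insert $e^{2\lambda t}$ into the criterion \cite{AM69}. For the heat equation, rate $\lambda$ is achievable with constants of size $e^{C\sqrt\lambda}$. Coron and Nguyen \cite{CN17} obtained such bounds by backstepping, and Xiang, Xiao and Zhang \cite{XXZ26} recently obtained them from a time weighted LQR with distributed control. These results make the square of the logarithm in (\ref{main}) plausible, but they do not give (\ref{main}). Time weighting amounts to replacing $Q$ by $Q+2\lambda P$, where $P$ is the Riccati operator, and this weight couples the temperatures at different points. We show that a pointwise weight suffices, and that no weight of the same contrast, pointwise or not, does better by more than a constant factor. Both statements are uniform in $m$. We know of no earlier result like (\ref{sym}).

Section 2 describes the closed loop spectrum and Section 3 proves the upper bound in (\ref{main}). Three examples follow. Section 4 treats constant weights and corrects two eigenvalues reported in \cite{Kr21}. Section 5 constructs the designs that give the lower bound in (\ref{main}), and Section 6 proves (\ref{sym}). Section 7 passes to the Kalman filter and the LQG synthesis, and Section 8 concludes.

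\section{The LQR Spectrum of a Rod with Point Actuators}
Let $A=d^2/dx^2$ on $L^2(0,1)$ with Neumann boundary conditions. Given $0\le\xi_1<\dots<\xi_m\le1$, the dynamics is
\[
\frac{\partial z}{\partial t}=Az+Bu,\qquad Bu=\sum_{k=1}^m u_k\,\delta(x-\xi_k).
\]
Thus $u_k=z_x(\xi_k^-)-z_x(\xi_k^+)$, where $z_x=0$ outside the rod. The criterion is
\begin{equation}\label{crit}
\int_0^\infty\Big(\int_0^1Q(x)z(x,t)^2\,dx+u(t)^TRu(t)\Big)dt .
\end{equation}
The actuator coefficients $\beta_k$ of \cite{Kr21} are absorbed into $R$, and actuators with $\beta_k=0$ are dropped. After scaling the criterion we may assume $1\le Q\le\kappa$. We will also use rods of length $\ell\ne1$. Rescaling to length one preserves the contrast, multiplies $R$ by a scalar and multiplies all eigenvalues by $\ell^2$.

The operator $A$ generates an analytic semigroup and $(1-A)^{-1/2}B$ is bounded. Every initial state has finite cost, since it suffices to remove its mean, and $Q\ge1$ gives detectability. So the standard theory \cite[Chapter 2]{LT00} applies. There is a unique optimal trajectory, it is given by a bounded feedback $u=Kz$, and $A+BK$ generates an exponentially stable analytic semigroup. The domain of $A+BK$ lies in $H^1$, so its resolvent is compact. The decay rate is therefore
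\[
\gamma=\min\{-\re s:\ s\mbox{ is an eigenvalue of }A+BK\}.
\]

For complex $s$ let $V_s$ be the space of $z\in H^1$ such that $(s-A)z=Bu$ for some $u\in\mathbb C^m$. This $u$ is determined by $z$. For $z\in V_s$ and $w\in V_{-s}$, with controls $u$ and $v$, define the bilinear pairing
\[
[z,w]=\int_0^1Qzw\,dx+u^TRv .
\]

Let $\re s<0$ and $0\ne z\in V_s$. Then $z$ is a closed loop eigenfunction for $s$ exactly when $e^{st}(z,u)$ is optimal for the complexified problem, and every eigenfunction arises this way. Optimality means that $e^{st}(z,u)$ is orthogonal, in the inner product given by (\ref{crit}), to every finite cost trajectory $(y,v)$ with $y(0)=0$. This class of trajectories is closed under conjugation, so the condition is $[z,w]=0$ for
\[
w=\int_0^\infty e^{st}y(t)\,dt\in V_{-s}.
\]
Every element of $V_{-s}$ has this form. Indeed, it is determined by its control because $-s-A$ is invertible. Moreover $\int e^{st}v\,dt$ takes every value as $v$ ranges over compactly supported controls with integral zero, and these have finite cost.

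Now let $z$ be an eigenfunction and put $\sigma=-\re s$. Since $\bar s=-s-2\sigma$, the function $w=\bar z-2\sigma(-s-A)^{-1}\bar z$ belongs to $V_{-s}$ and has control $\bar u$. From $[z,w]=0$ and $\|(-s-A)^{-1}\|\le1/|s|$ we get $\|z\|^2\le2\sigma\kappa\|z\|^2/|s|$. We have shown the following.

\begin{lemma}\label{pair}
A number $s$ with $\re s<0$ is a closed loop eigenvalue if and only if some nonzero $z\in V_s$ satisfies $[z,w]=0$ for all $w\in V_{-s}$. Every eigenvalue satisfies $|s|\le2\kappa|\re s|$. Hence $\gamma>\lambda$ if the pairing is nondegenerate on the compact set
\[
S(\lambda,\kappa)=\{s:\ |\re s|\le\lambda,\ |s|\le2\kappa\lambda\}.
\]
\end{lemma}

We next turn this condition into an entire function. Put
\[
\phi_0(s,x)=\cosh(\sqrt s\,x),\quad \phi_1(s,x)=\frac{\sinh(\sqrt s\,x)}{\sqrt s},\quad \chi(s)=\sqrt s\sinh\sqrt s .
\]
To ${\bf a}=(z(0),u)\in\mathbb C^{m+1}$ associate the function
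\[
z(x)=z(0)\phi_0(s,x)-\sum_ku_k\phi_1\big(s,(x-\xi_k)_+\big).
\]
It lies in $V_s$ with control $u$ exactly when
\[
{\bf l}(s)^T{\bf a}:=\chi(s)z(0)-\sum_ku_k\phi_0(s,1-\xi_k)=0 .
\]
Let ${\bf b}^T{\bf M}(s){\bf a}$ be the expression for the pairing when ${\bf a}$ is used at $s$ and ${\bf b}$ at $-s$, and define
\[
\Delta(s)=-\det\begin{pmatrix}{\bf M}(s)&{\bf l}(-s)\\ {\bf l}(s)^T&0\end{pmatrix}.
\]
This function is entire of order at most $1/2$. It is even because ${\bf M}(s)^T={\bf M}(-s)$.

If $\re s\le0$ then ${\bf l}(-s)\ne0$, so $\Delta(s)=0$ exactly when some nonzero $z\in V_s$ annihilates $V_{-s}$. This cannot happen for imaginary $s$, where $[z,\bar z]>0$. By Lemma \ref{pair} and Hadamard's theorem,
\begin{equation}\label{prod}
\Delta(s)=\Delta(0)\prod_j\Big(1-\frac{s^2}{\mu_j^2}\Big),\qquad \re\mu_j\ge\gamma,\qquad\sum_j\frac1{|\mu_j|}<\infty .
\end{equation}
For real $\omega\ne0$ we can use the constraint to eliminate $z(0)$. With $G=(i\omega-A)^{-1}B$ this gives
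\begin{equation}\label{axis}
\Delta(i\omega)=|\chi(i\omega)|^2\det\Phi_Q(\omega),\qquad \Phi_Q(\omega)=R+G^*QG .
\end{equation}

\section{An Upper Bound on the Decay Rate}
We compare (\ref{prod}) with (\ref{axis}). Write $\log\det\Phi_Q=f_1+f_2$, where $f_1=\log\det\Phi_1$ corresponds to the weight $Q=1$ with the same $R$. Both functions are even. Since $\Phi_1\le\Phi_Q\le\kappa\Phi_1$,
\[
0\le f_2\le m\log\kappa .
\]
Let $b_n\in\mathbb R^m$ list the values at the actuators of the $n$th orthonormal eigenfunction of $A$. Then
\[
\Phi_1(\omega)=R+\sum_{n\ge0}\frac{b_nb_n^T}{\omega^2+n^4\pi^4}.
\]
Hence $-2\Phi_1\le\omega\Phi_1'\le0$, and so $-2m\le\omega f_1'(\omega)\le0$.

For an even function $f$ and $a>0$ define
\[
{\cal P}f(a)=\frac1{2\pi}\int_{-\infty}^\infty\frac{a\,f(\omega)}{a^2+\omega^2}\,d\omega
=\frac1{2\pi}\int_{-\infty}^\infty f(e^y)\operatorname{sech}(y-\log a)\,dy ,
\]
and let $\theta=a\,d/da$. Note that ${\cal P}1=1/2$. Each of $\operatorname{sech}'$ and $\operatorname{sech}''$ has integral zero and a positive part of integral one. So if $f$ takes values in an interval of length $F$, then $|\theta{\cal P}f|$ and $|\theta^2{\cal P}f|$ are at most $F/2\pi$. Using also $\theta{\cal P}f_1={\cal P}(\omega f_1')$, we find for ${\cal D}=\theta^2-\frac45\theta$ that
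\begin{equation}\label{Df}
{\cal DP}f_1\le\Big(\frac1\pi+\frac45\Big)m,\qquad {\cal DP}f_2\le\frac9{10\pi}\,m\log\kappa .
\end{equation}

For $\re\mu>0$, Poisson's formula shows that ${\cal P}$ maps $\log|1+\omega^2/\mu^2|$ to $\log|1+a/\mu|$. It also maps $\log|\chi(i\omega)|^2$ to $\log\chi(a)$. We may integrate the logarithm of (\ref{prod}) term by term, because the terms are bounded above by $\log(1+\omega^2/|\mu_j|^2)$, whose integrals are summable. Therefore
\[
h(a):=\tfrac12\log\Delta(0)+\sum_j\log|1+a/\mu_j|=\log\chi(a)+{\cal P}f_1(a)+{\cal P}f_2(a).
\]

We evaluate ${\cal D}h$ at $a=\gamma/4$. The numbers $p_j=a/(a+\mu_j)$ satisfy $0<\re p_j\le1/5$, so $\re(p_j^2)\le(\re p_j)^2\le\frac15\re p_j$. Thus
\[
{\cal D}h=\sum_j\Big(\tfrac15\re p_j-\re(p_j^2)\Big)\ge0 .
\]
On the other hand, with $t=\sqrt a=\sqrt\gamma/2$,
\[
{\cal D}\log\chi=-\frac3{20}\,t\coth t-\frac{t^2}{4\sinh^2t}-\frac25\le-\frac3{40}\sqrt\gamma .
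\]
Combining these with (\ref{Df}) gives $\sqrt\gamma\le m(15+4\log\kappa)$. So far we have used only that $Q$ is a real self adjoint operator with $I\le Q\le\kappa I$.

\begin{theorem}\label{upper}
For any $m$ actuator locations, any $R>0$ and any real self adjoint weight with $I\le Q\le\kappa I$, pointwise or not, the LQR decay rate satisfies $\gamma\le m^2(15+4\log\kappa)^2$.
\end{theorem}

\section{Example One: Constant Weights}
Let $Q=1$ and $\re s<0$. For $z\in V_s$ put $p=(-s-A)^{-1}z$ and $p(\xi)=(p(\xi_1),\dots,p(\xi_m))^T$. If $w\in V_{-s}$ has control $v$, then $[z,w]=v^T(p(\xi)+Ru)$. So by Lemma \ref{pair}, $s$ is an eigenvalue exactly when
\[
A^2p+BR^{-1}p(\xi)=s^2p
\]
has a nonzero weak solution. This is the self adjoint problem of a beam with sliding ends resting on springs. Hence the spectrum is real and
\begin{equation}\label{ray}
\gamma^2=\min\big\{\|p''\|^2+p(\xi)^TR^{-1}p(\xi):\ p\in D(A),\ \|p\|=1\big\}.
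\end{equation}

The best placement of the springs follows from Courant's classical argument; compare \cite{AO88}. Some nonzero combination of $1,\cos\pi x,\dots,\cos m\pi x$ vanishes at every actuator, so $\gamma\le m^2\pi^2$. Conversely, take $\xi_k=(2k-1)/2m$ and $R=rI$, and let $r\to0$. The minimizers are bounded in $H^2$, so a subsequence converges weakly to some $p\in D(A)$ with $\|p\|=1$ and $p(\xi)=0$. Wirtinger's inequality on the subintervals gives $m^2\pi^2\le\|p'\|^2\le\|p''\|$. By lower semicontinuity,
\begin{equation}\label{unif}
\Lambda_m(1)=m^2\pi^2 .
\end{equation}

In our normalization, Examples One and Two of \cite{Kr21} have $R=I$ and $R=\operatorname{diag}(1,\frac14,1)$. Taking $p=1$ in (\ref{ray}) gives $\gamma\le\sqrt2$ and $\gamma\le\sqrt6$. The rates $\pi^2$ and $4\pi^2$ reported there are therefore not those of the optimal regulators. The calculation in \cite{Kr21} takes the Riccati kernel to be diagonal in the cosine basis, whereas the quadratic term of the Riccati equation couples different cosines. We do not use that calculation.

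\section{Example Two: Graded Weights}
Fix an integer $n\ge1$ and put $\lambda=n^2/e$. We construct designs with contrast $e^{Cn}$ and decay rate at least $m^2\lambda/9$.

\subsection*{A polynomial weight}
For $d\in\{0,1\}$ we seek a positive weight $W$ that moves all the zeros of
\[
N(s)=\int_0^1W(x)\,\phi_d(s,x)\phi_d(-s,x)\,dx
\]
far from the imaginary axis. We start from the expansion
\begin{equation}\label{series}
\phi_d(s,x)\phi_d(-s,x)=2^d\sum_{j\ge0}\frac{(-4s^2)^jx^{4j+2d}}{(4j+2d)!}.
\end{equation}
Write $X=s^2/64$ and $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$. For $W=1$, the function $N$ is a positive multiple of
\[
\sum_{j\ge0}\frac{(-X)^j}{j!\,(\alpha_1)_j(\alpha_2)_j(\alpha_3)_j},
\]
where $(\alpha_1,\alpha_2,\alpha_3)$ is $(\frac12,\frac34,\frac54)$ if $d=0$ and $(\frac54,\frac32,\frac74)$ if $d=1$.

For each of the $3n$ numbers $a=\alpha_i+l$, with $1\le i\le3$ and $0\le l<n$, define
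\[
T_aW(x)=\frac a{2n}W(x)+4a\Big(1-\frac a{2n}\Big)\int_x^1W(y)\Big(\frac xy\Big)^{4a-2d-1}\frac{dy}y .
\]
By Fubini's theorem, $T_a$ multiplies the moment $\int_0^1Wx^{4j+2d}dx$ by
\[
\frac a{2n}+\Big(1-\frac a{2n}\Big)\frac a{a+j}=\frac{1+j/2n}{1+j/a}.
\]
Since $a<2n$ and $4a/(4a-2d-1)\le5/2$, a positive $W$ satisfies
\[
\frac a{2n}\inf W\le T_aW\le\frac52\sup W .
\]
So $T_a$ multiplies the contrast by at most $5n/a\le10n/(l+1)$.

Apply all $3n$ operators to the constant function and normalize the result to have infimum one. The exponents $4a-2d-1$ are distinct positive integers, so we obtain a polynomial $W$. It satisfies
\[
1\le W\le\big((10n)^n/n!\big)^3\le e^{10n}.
\]
Because $\prod_{l<n}(1+j/(\alpha+l))=(\alpha+n)_j/(\alpha)_j$, its function $N$ is a positive multiple of
\[
f(X)=\sum_{j\ge0}\frac{(1+j/2n)^{3n}\,(-X)^j}{j!\,\prod_{i=1}^3(\alpha_i+n)_j}.
\]

We locate the zeros of $f$ by combining Laguerre's use of Rolle's theorem with the barrier argument of Marcus, Spielman and Srivastava \cite{MSS15}, applied here in the variable $\log X$. Let $U_b=1+b^{-1}X\,d/dX$. Starting from $e^{-X/\nu^3}$, apply $U_{2n}$ a total of $3n$ times, and apply $U_b$ once for each $b=\alpha_i+n+l$ with $1\le i\le3$ and $0\le l<\nu$. Call the result $f_\nu$. Its $j$th coefficient is that of $f$ multiplied by $\prod_i\nu^{-j}(\alpha_i+n+\nu)_j$, which decreases to one as $\nu\to\infty$. Each $f_\nu$ is entire, so $f_\nu\to f$ locally uniformly.

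Suppose that $g(X)=e^{-X/\nu^3}\prod_k(1-X/X_k)$, with finitely many $X_k>0$. Rolle's theorem for $X^bg(X)$ on $[0,\infty]$ shows that $U_bg$ has the same form with one more factor. For $e^t$ below the first zero of $g$ put
\[
\Psi_g(t)=-\frac d{dt}\log g(e^t)=\frac{e^t}{\nu^3}+\sum_k\frac{e^t}{X_k-e^t}.
\]
This function is convex and increases from $0$ to $\infty$. Define $\tau(g)$ by $\Psi_g(\tau(g))=n/2$.

Let $b>n/2$. Then $(U_bg)(e^t)=g(e^t)(1-\Psi_g(t)/b)$ is positive for $t\le\tau(g)$. At $t=\tau(g)-1/(b-n/2)$, convexity gives
\[
\Psi_{U_bg}(t)=\Psi_g(t)+\frac{\Psi_g'(t)}{b-\Psi_g(t)}\le\Psi_g(t)+\Psi_g'(t)\,(\tau(g)-t)\le\frac n2 .
\]
Hence $\tau(U_bg)\ge\tau(g)-1/(b-n/2)$.

The initial value of $\tau$ is $\log(n\nu^3/2)$. The operators $U_{2n}$ lower it by at most $2$ in total. Since $\alpha_i\ge1/2$, convexity of $1/x$ gives
\[
\sum_{l=0}^{\nu-1}\frac1{\alpha_i+l+n/2}\le\log(1+2\nu/n).
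\]
So all zeros of $f_\nu$ are real and exceed $e^{-2}(n\nu^3/2)(1+2\nu/n)^{-3}$, which tends to $n^4/16e^2$. Since $f(0)=1$, Hurwitz's theorem transfers this bound to $f$. Recalling $s^2=64X$, we have the following.

\begin{lemma}\label{poly}
For each $d\in\{0,1\}$ there is a polynomial $W$ with $1\le W\le e^{10n}$ on $[0,1]$ such that every zero of $N$ is real and satisfies $|s|\ge2\lambda$.
\end{lemma}

This settles the case of one actuator. Put it at $x=1$, and take $Q=W$ with $d=0$ and $R=r$. Then $V_s$ is spanned by $\phi_0(s,\cdot)$ and the pairing equals $N(s)+r\chi(s)\chi(-s)$. For small $r$ it has no zero on $S(\lambda,e^{10n})$, so $\gamma>\lambda$.

\subsection*{A cell actuated at both ends}
With an actuator at each end, $V_s$ has dimension two and Lemma \ref{poly} handles only one direction in it. We handle the other by adding a tall, narrow spike to the weight at $x=0$. From now on $W$ and $N$ are those of Lemma \ref{poly} with $d=1$. We first show that
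\begin{equation}\label{rel}
|N(s)|\ge e^{-Cn}\,\|\phi_1(s,\cdot)\|\,\|\phi_1(-s,\cdot)\|\qquad\mbox{for }|\re s|\le\lambda .
\end{equation}

Let $\omega=\im s$. For $t\ge2\lambda$,
\[
|t^2-s^2|\ge t^2+\omega^2-\lambda^2\ge(t^2+\omega^2)\Big(1-\frac{\lambda^2}{t^2}\Big)\ge\frac{t^2+\omega^2}{(1+\lambda^2/t^2)^2}.
\]
The function $N$ is even and of order at most $1/2$, so its product over its zeros gives
\[
|N(s)|\ge N(i\omega)\big(N(0)/N(i\lambda)\big)^2\ge e^{-Cn}\|\phi_1(i\omega,\cdot)\|^2 .
\]
Here we used $N(0)\ge1/3$, $1\le W\le e^{10n}$ and $|\phi_1(s,x)|\le e^{\sqrt{|s|}}$. With $k=\sqrt{2|\omega|}$ we have
\[
\|\phi_1(i\omega,\cdot)\|^2=\frac{\sinh k-\sin k}{k^3}\ge\frac13 .
\]
If $|\omega|\le n^2$ then $\|\phi_1(\pm s,\cdot)\|\le e^{2n}$, and (\ref{rel}) follows. If $|\omega|\ge n^2$ then $\re\sqrt{\pm s}\le k/2+n$, so $\|\phi_1(\pm s,\cdot)\|^2\le2e^{2n+k}/k^3$. In this case $\sinh k-\sin k\ge ce^k$, and (\ref{rel}) follows again.

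Choose $E=e^{Cn}\ge\max(20,\lambda,\sup W)$ so that (\ref{rel}) holds with the factor $1/E$. Put $H=E^4$ and
\[
Q_n=W+H^{15}\,{\bf 1}_{[0,H^{-14}]},\qquad\kappa_n=2H^{15}\le e^{Cn}.
\]
The spike has integral $H$, and $1\le Q_n\le\kappa_n$. Let $s\in S(\lambda,\kappa_n)$, so that $|s|\le H^{16}$. As a basis for the solutions of $z''=\pm sz$ we use
\[
f_\pm=\frac{\phi_1(\pm s,\cdot)}{\|\phi_1(\pm s,\cdot)\|},\qquad g_\pm(x)=e^{-\sqrt{\pm s}\,x},\qquad\re\sqrt{\pm s}\ge0 .
\]
For $x\le H^{-8}$ we have $x/2\le|\phi_1(\pm s,x)|\le2x$, so $\|\phi_1(\pm s,\cdot)\|\ge H^{-12}/4$. On the support of the spike it follows that $|f_\pm|\le8H^{-2}\le1/H$. There we also have $|g_+g_--1|\le2H^{-6}\le1/2$, and $|g_\pm|\le1$ everywhere. Therefore
\begin{align*}
\Big|\int_0^1Q_nf_+f_-\Big|&\ge\frac1E-\frac1H\ge\frac1{2E},\\
\Big|\int_0^1Q_ng_+g_-\Big|&\ge\frac H2-E>8E^3,\\
\Big|\int_0^1Q_nf_\pm g_\mp\Big|&\le E+1\le2E .
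\end{align*}
The matrix of these four integrals is thus nonsingular. Changing bases, we conclude that
\[
\Gamma(s)=\Big(\int_0^1Q_n(x)\,\phi_i(-s,x)\phi_j(s,x)\,dx\Big)_{i,j=0,1}
\]
is nonsingular on $S(\lambda,\kappa_n)$. By compactness its inverse is bounded there.

\subsection*{Many actuators}
Let $m\ge2$ and $J=\lfloor m/2\rfloor\ge m/3$. Form a rod from $J$ cells of length one, separated by gaps of length $\varepsilon$. Put an actuator at both ends of every cell. Use a translate of $Q_n$ on each cell, $Q=1$ on the gaps, and $R=\varepsilon^3I$.

Keep $m$ and $n$ fixed, take $\varepsilon\le H^{-8}$, and let $s\in S(\lambda,\kappa_n)$. On a gap, the unique solution of $z''=sz$ with end values $z_0,z_1$ is
\[
\frac{z_0\,\phi_1(s,\varepsilon-y)+z_1\,\phi_1(s,y)}{\phi_1(s,\varepsilon)},\qquad0\le y\le\varepsilon .
\]
It is bounded by $4(|z_0|+|z_1|)$, and its derivative is bounded by $C(|z_0|+|z_1|)/\varepsilon$. The same holds for $-s$. So the coefficients of $\phi_0,\phi_1$ on the $J$ cells are free coordinates on $V_{\pm s}$.

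In these coordinates the cells contribute $\operatorname{diag}(\Gamma(s),\dots,\Gamma(s))$ to the pairing. The gaps contribute $O(\varepsilon)$ and the controls contribute $\varepsilon^3O(\varepsilon^{-2})$, uniformly on $S(\lambda,\kappa_n)$. For small $\varepsilon$ the pairing is nondegenerate there, and Lemma \ref{pair} gives $\gamma>\lambda$. Rescaling the rod to length one multiplies the rate by at least $J^2$.

We have found an absolute constant $C_0$ such that $\Lambda_m(e^{C_0n})\ge m^2n^2/(9e)$ for all $m,n\ge1$. If $\log\kappa\ge C_0$ we take $n=\lfloor(\log\kappa)/C_0\rfloor$. Otherwise we use (\ref{unif}). Together with Theorem \ref{upper}, this proves the main result.

\begin{theorem}\label{law}
The bounds (\ref{main}) hold for all $m\ge1$ and $\kappa\ge1$. For large $\kappa$, a rate of at least $c(\log\kappa)^2$ is achieved with one actuator at each end of the rod and $R=rI$ for a suitable $r>0$.
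\end{theorem}

\section{Example Three: Symmetric Weights}
We now work on $[-1,1]$, with actuators at $\pm1$, an even weight $Q$ and $R=rI$. This changes the rates in $\Lambda^{\rm sym}$ only by a factor of four. Write $s=i\omega$ with $\omega$ complex, put $k=\sqrt{2\omega}$, and define the entire function
\[
M(\omega)=\int_0^1Q(x)\cosh kx\,dx+r\omega\cosh k .
\]
From (\ref{series}),
\begin{align*}
2\phi_0(s,x)\phi_0(-s,x)&=\cosh kx+\cos kx,\\
2\omega\,\phi_1(s,x)\phi_1(-s,x)&=\cosh kx-\cos kx .
\end{align*}
The control associated with $z$ is $(-z'(-1),z'(1))$. So in the basis $\phi_0,\phi_1$ the pairing is diagonal, with entries
\[
D_+(\omega)=M(\omega)+M(-\omega),\qquad D_-(\omega)=\frac{M(\omega)-M(-\omega)}\omega .
\]
By Lemma \ref{pair}, $\gamma$ is the distance from the real axis to the zeros of $D_+D_-$. The obstruction will be that $D_+$ is even and $\omega D_-$ is odd, although their ratio is very close to one for large positive $\omega$. Let $L=\log\kappa$ be large.

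\subsection*{Every symmetric weight loses a factor}
Suppose $D_+D_-$ has no zeros in $|\im\omega|<b$, where $8\le b\le L^2$. We show that $b\le CL^2/\log L$. Taking $b=\min(\gamma,L^2)$ then gives the upper bound in (\ref{sym}), the case $\gamma<8$ being trivial.

The functions $D_\pm$ have nonnegative Taylor coefficients. They satisfy $D_\pm(1)\ge c(1+r)$, and $D_\pm(t)\le2(\kappa+rt)e^{\sqrt{2t}}$ for $t\ge1$. By Jensen's formula on discs centered at $1$, each has at most $C(L+\sqrt t)$ zeros in $|\omega|\le t$, whatever the value of $r$. Each has genus zero, so its logarithmic derivative is the sum of $1/(\omega-\omega_j)$ over its zeros. Consider the region
\[
\Omega=\{|\omega|\le9L^2,\ |\im\omega|\le b/2\}.
\]
There the zeros with $|\omega_j|\le18L^2$ contribute at most $CL$ to this sum, and the others at most $C$. Hence the analytic function
\[
Y(\omega)=1+\omega\Big(\frac{D_-'}{D_-}-\frac{D_+'}{D_+}\Big)
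\]
satisfies $Y(0)=1$ and $|Y|\le CL^3\le L^4$ on $\Omega$.

Let $\omega_0=8L^2$. If $|\omega-\omega_0|\le1$ then $|k-4L|\le1/(2L)$, and so
\[
\re M(\omega)\ge ce^{4L}(L^{-1}+r\omega_0),\qquad|M(-\omega)|\le C(e^L+r\omega_0).
\]
Thus $\rho(\omega)=M(-\omega)/M(\omega)$ is bounded by $CLe^{-3L}$ on this disc. Since $\omega D_-/D_+=(1-\rho)/(1+\rho)$, we have $Y=-2\omega\rho'/(1-\rho^2)$. Cauchy's estimate gives $|Y|\le e^{-L}$ for $|\omega-\omega_0|\le1/2$.

We propagate this smallness to the origin. For $0\le x\le\omega_0$ let
\[
Z(x)=4\log L-\log\max_{|\omega-x|\le b/8}|Y(\omega)| .
\]
Hadamard's three circles theorem with radii $1/2$, $b/8$, $b/2$ gives
\[
Z(\omega_0)\ge\frac{L\log4}{\log b}\ge\frac L{2\log L}.
\]
With radii $b/8$, $b/4$, $b/2$ it gives $Z(x')\ge Z(x)/2$ whenever $|x-x'|\le b/8$. We reach the origin in at most $1+64L^2/b$ steps, so
\[
4\log L\ge Z(0)\ge2^{-1-64L^2/b}\,\frac L{2\log L}.
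\]
Taking logarithms gives $b\le CL^2/\log L$.

\subsection*{A symmetric weight that loses no more}
Let $n\ge1$, let $q\ge2$ be even, and put $h=1/(nq+1)$. Let $\beta$ be the distribution of a sum of $q$ independent, equally likely steps $\pm h$. Take the $n$th convolution power of $\delta_0+\beta/n$. It is supported on the even multiples of $h$ in $[-nqh,nqh]$. Each of these points has mass at least $(n2^q)^{-n}$, and the total mass is at most $e$. Convolving with the uniform density on $[-h,h]$ gives an even step function on $[-1,1]$ with contrast at most $e(n2^q)^n$. We normalize it to have minimum one and call it $Q$.

For $r=0$ and $w=2h^2\omega$, the function $M(\omega)$ is a positive multiple of
\[
F(w)=\Big(1+\frac{g(w)}n\Big)^n\psi(w),
\]
where, with $w_j=\pi^2(j-\frac12)^2$,
\[
g(w)=\cosh^q\sqrt w=\prod_{j\ge1}\Big(1+\frac w{w_j}\Big)^q,\qquad
\psi(w)=\frac{\sinh\sqrt w}{\sqrt w}=\prod_{j\ge1}\Big(1+\frac w{\pi^2j^2}\Big).
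\]
Note that $w_j>2$ and $\sum_j1/w_j=1/2$. We claim that
\begin{equation}\label{HB}
F(w)\ne\pm F(-w)\qquad\mbox{for }w=x+iv\ne0,\quad|v|\le1/q .
\end{equation}
By symmetry we may assume $x\ge0$. Then $|\arg g(w)|\le q|v|/2\le1/2$.

First let $x>0$. As in the Hermite--Biehler theorem, we compare moduli. The products give $|g(w)|\ge|g(-w)|$ and $|\psi(w)|>|\psi(-w)|$. So $|F(w)|>|F(-w)|$ will follow once we know that $\re g(w)\ge\re g(-w)$.

For $t\ge-1$, the factor $1+(t+iv)/w_j$ has argument at most $2|v|/w_j$ in absolute value. By the product rule, $g'(t+iv)$ is then a sum of terms with arguments in $[-1,1]$. Hence $\re g(t+iv)$ increases for $t\ge-1$. Since $\re g(-w)=\re g(-x+iv)$, this settles $x\le1$. For $x\ge1$ we have $|\im\sqrt w|\le|v|/2$, and
\[
|g(-w)|=|\cos\sqrt w|^q\le e^{qv^2/8}<2<\cos(\tfrac12)\cosh^21\le\re g(w).
\]

Next let $x=0$, where we may assume $0<v\le1/q$. Then $0<\arg g(w)\le1/2$, $|g(w)|\le e^{1/2}$ and $0<\arg\psi(w)\le1/12$. Therefore
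\[
0<\arg F(w)\le\tfrac12e^{1/2}+\tfrac1{12}<\frac\pi2 .
\]
Since $F(-w)=\overline{F(w)}$, this completes the proof of (\ref{HB}).

We also have $D_\pm(0)>0$. So for $r=0$ the product $D_+D_-$ has no zero in $|\im\omega|\le n^2q/2$. By Lemma \ref{pair} and compactness, $\gamma>n^2q/2$ for small $r>0$. Finally choose $q=2\lceil\log L\rceil$ and $n=\lfloor L/(2q)\rfloor$. The logarithm of the contrast is at most $1+n\log n+nq\log2\le L$, and $n^2q\ge cL^2/\log L$.

\begin{theorem}\label{symthm}
The bounds (\ref{sym}) hold for all sufficiently large $\kappa$. For a rod actuated at its two ends with $R=rI$, optimized over $r>0$, requiring $Q(x)=Q(1-x)$ therefore reduces the best decay rate by a factor of order $\log\log\kappa$.
\end{theorem}

\section{Kalman Filtering and LQG Synthesis}
Suppose the temperature is measured at $p$ points, with white measurement noise of positive definite covariance $R_f$. We design the stationary Kalman filter for an independent driving noise that is white in space and time, with intensity $Q_f(x)$ of contrast at most $\kappa_f$. We regard $Q_f$ and $R_f$ as design parameters.

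By the duality of filtering and control, the generator of the error dynamics is the adjoint of a closed loop LQR generator. That regulator has its actuators at the sensor locations and has weights $Q_f$ and $R_f$. So the supremum of the decay rates of the error dynamics is $\Lambda_p(\kappa_f)$.

In the coordinates consisting of the state and the estimation error, the compensated system is block triangular. Its spectrum is the union of the regulator and filter spectra, as noted in \cite{Kr21}. The two designs can be chosen independently, so Theorem \ref{law} and (\ref{unif}) give the following.

\begin{corollary}
Consider LQG syntheses with at most $m$ point actuators and at most $p$ point sensors, with state weight of contrast at most $\kappa$ and white noise intensity of contrast at most $\kappa_f$. The supremum of the decay rates of the unforced compensated system is $\min\{\Lambda_m(\kappa),\Lambda_p(\kappa_f)\}$. This lies within absolute constant factors of
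\[
\min\{m(1+\log\kappa),\ p(1+\log\kappa_f)\}^2,
\]
and it equals $\pi^2\min(m,p)^2$ when $\kappa=\kappa_f=1$.
\end{corollary}

The filter in \cite{Kr21} is derived for a scalar driving noise, and its gains are constant in $x$. With such gains the constants form an invariant subspace of the error dynamics, and the dynamics modulo constants is that of $A$. The eigenvalue $-\pi^2$ therefore remains, however many sensors are used.

\section{Conclusion}
With $m$ point actuators and a state weight of contrast at most $\kappa$, the best LQR decay rate of the rod has order $m^2(1+\log\kappa)^2$. Pointwise weights attain this order and nonlocal weights cannot improve it. With equally weighted actuators at the two ends, the order is attained as $\kappa\to\infty$ only by breaking the mirror symmetry. Our constructions use small control weights, and we have not estimated their gains or overshoots. The constants are not optimized, and we do not know whether $\Lambda_m(\kappa)/(m\log\kappa)^2$ has a limit as $\kappa\to\infty$.

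\end{document}
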